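# Limits of the Stochastic Maximum Principle for Systems with Irregular Drifts: A Quadratic Variation Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the scalar equation $dX=(b_1(t,X)+b_2(X)\alpha)\,dt+dB$ with bounded Borel $b_1,b_2$, a uniformly convex control cost and an inactive control constraint. For $b_2$ of bounded variation, Bogso, Likibi Pellat, Kuissi Kamdem and Menoukeu Pamen state a maximum principle whose adjoint is built from the first variation of the state along the optimal control. We prove that this principle, including the existence of the first variation at the given initial point, holds for all data in our class if and only if $b_2$ has zero quadratic variation. Bounded variation is thus neither necessary nor sufficient. If the quadratic variation exists and the control cost is quadratic, there are two one-sided first variations, and their geometric mean gives the correct adjoint. The critical Hölder exponent is $1/2$: above it the principle holds, at it the first variation can fail to exist, and below it there may be no optimal control. Finally, if $b_2$ has bounded variation and jumps at a point where the terminal cost has nonzero slope, the cost has a continuum of strict local minimisers in the uniform norm.

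*Keywords:* Stochastic maximum principle; first variation; quadratic variation; local time; pathwise uniqueness.

## 1. Introduction

This paper concerns the controlled equation
$$X_t=x+\int_0^t\big(b_1(s,X_s)+b_2(X_s)\alpha_s\big)ds+B_t,\qquad 0\le t\le T.\tag{1.1}$$
Here $B$ is a real Brownian motion, $b_1,b_2$ are bounded Borel functions, and the control $\alpha$ is a progressive process with values in an interval $\mathbb A$. A control is admissible when (1.1) has exactly one strong solution. Among such controls one minimises
$$J(\alpha)=\mathbb E\Big[\int_0^T\big(\ell(\alpha_s)+f(s,X_s)\big)ds+g(X_T)\Big].\tag{1.2}$$
Throughout, $\ell$ is uniformly convex and $\mathbb A$ is so large that the constraint is inactive. We ask for which $b_2$ the stochastic maximum principle (SMP) is true.

The classical SMP [17] requires a differentiable drift, and Mezerdi [15] extended it to Lipschitz drifts. Menoukeu-Pamen and Tangpi [14] allowed a measurable term $b_1$. They replaced the adjoint equation by a formula involving the *first variation*, the derivative of the state in $x$ with the control process held fixed. In [14], and in the recent version with jumps [10], the part of the drift containing the control is $C^1$ in the state.

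The closest work is [3], which states the same principle for drifts $b_1(t,y)+b_2(y)b_3(t,a)$ with $b_2$ of bounded variation. For the problem (1.1)–(1.2) we determine how far this hypothesis can be changed.

1. The first variation exists and yields the SMP for all data exactly when $h^{-1}\int_{-R}^R|b_2(y+h)-b_2(y)|^2dy\to0$ for every $R$ (Theorem 3.1). This covers all Hölder exponents above $1/2$. A function of bounded variation satisfies it only if it has no jumps, so [3, Theorem 3.2] needs a correction.
2. Theorem 3.2 gives that correction for quadratic $\ell$.
3. For a family of lacunary series and monotone costs, Theorem 3.3 locates exactly where the first variation disappears and where the optimal control disappears.
4. If $b_2$ has bounded variation and a jump at which $g'\ne0$, the values of $J$ at its strict $L^\infty$-local minimisers cover an interval (Theorem 3.4).

The mechanism is easiest to see for $\ell(a)=a^2/2$. The optimal control then contains the factor $-b_2(\hat X)$, where $\hat X$ is the optimal state. For a second state $X$ driven by the same control,
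$$-b_2(\hat X)\big(b_2(X)-b_2(\hat X)\big)=-\tfrac12\big(b_2^2(X)-b_2^2(\hat X)\big)+\tfrac12\big(b_2(X)-b_2(\hat X)\big)^2.$$
The first term is the increment of a function of the state, and the noise regularises it. The second has a sign and survives averaging. It plays a role like that of the Duchon–Robert defect [6] for the Euler equations.

Dynamic programming with measurable coefficients is well developed; see [12] and the account in [10]. It supplies the optimal feedback, but does not say what happens when that feedback is frozen into an open-loop control. Random drifts can defeat regularisation by noise [7], and the positive results of [5, 18] assume Malliavin differentiability, which is not available here. In our examples the random drift is imposed by optimality. Unlike the equations in [4, 9], the closed-loop equation is always strongly well posed. We make no claims for higher dimensions, active constraints, or costs that are not uniformly convex.

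Section 2 gives an example and formulates the problem, and Section 3 states the theorems. Section 4 describes the equation with frozen control, and Section 5 treats particular coefficients. The proofs are in Section 6 and the appendices.

## 2. A motivating example and the control problem

### 2.1. Probabilistic setting and notation

Let $(\mathcal F_t)_{t\ge0}$ be the augmented filtration of $B$. All solutions are adapted to it. We write $P_t$ for the heat semigroup of $B$, $p_t$ for its kernel, and ucp for uniform convergence on $[0,T]$ in probability. Positive constants $c,C$ may change from line to line.

Let $\mathbb L$ be the space of Borel functions with $\|F\|_{\mathbb L}=\sup_{k\in\mathbb Z}\|F\|_{L^4([0,T]\times[k,k+1])}<\infty$. Let $\mathcal W$ be the space of continuous $w$ such that $\partial_yw$ is bounded and uniformly continuous and $\partial_tw,\partial_y^2w\in\mathbb L$. We use the following standard facts.

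- A scalar equation with additive Brownian noise and bounded Borel drift $\beta(t,y)$ has a pathwise unique strong solution [19].
- Itô's formula holds for $w\in\mathcal W$ along a Brownian motion with bounded progressive drift [12, §2.10].
- Such a process is a Brownian motion under an equivalent measure (Girsanov). It therefore has a jointly continuous occupation density $L^y_t$.
- If $a\ge0$ is progressive and $\mathbb E[\int_r^ta\,|\mathcal F_r]\le\varepsilon$ for all $r\in[s,t]$, then $\mathbb E[(\int_s^ta)^n|\mathcal F_s]\le n!\,\varepsilon^n$ (Khasminskii).

We use quadratic variation in the sense of Russo and Vallois [16].

**Definition 2.1.** A bounded Borel function $\phi$ has *quadratic variation* $[\phi]$ if the measures $\mu_h(dy)=|h|^{-1}(\phi(y+h)-\phi(y))^2dy$ converge vaguely to a Radon measure $[\phi]$ as $h\to0$.

In that case
$$\int_{-R}^R|\phi(y+h)-\phi(y)|^2dy\le C_R|h|\qquad\text{for all }h\in\mathbb R.\tag{2.1}$$

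### 2.2. Motivating example

Take $b_1=f=0$, $b_2=\operatorname{sgn}$, $\ell(a)=a^2/2$, $g(y)=y$ and $\mathbb A=[-2,2]$. The hypotheses of [3, Theorem 3.2] hold, with $b_3(t,a)=a$ on $\mathbb A$. Completing the square gives
$$J(\alpha)=x-\tfrac T2+\tfrac12\mathbb E\int_0^T(\alpha_t+\operatorname{sgn}X_t)^2dt.$$
The optimal pair is $\hat X_t=x-t+B_t$, $\hat\alpha_t=-\operatorname{sgn}\hat X_t$, and the SMP forces the adjoint to equal $1$.

Keep $\hat\alpha$ and start from $x+z$. The difference $Z$ of the two states satisfies
$$\dot Z=2\cdot\mathbf 1\{\operatorname{sgn}(\hat X+Z)\ne\operatorname{sgn}\hat X\}.$$
Positive differences grow and negative ones shrink. By Theorem 3.2, the right and left derivatives in $z$ are $e^{2L^0_t}$ and $e^{-2L^0_t}$. Neither yields the adjoint $1$.

This is compatible with Sobolev differentiability, which concerns almost every initial point: the point for which the control is optimal is exceptional. The local time formula [3, (5.1)] is stated for integrands continuous in time. Applied formally here, it gives $e^{-2b_2(0)L_t^0}$, which depends on the arbitrary value $b_2(0)$.

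### 2.3. General problem formulation

**Assumption 2.2.**

1. $b_1$ and $b_2$ are bounded and Borel.
2. $\ell\in C^2(\mathbb R)$, $\ell(0)=\ell'(0)=0$, and $0<\inf\ell''\le\sup\ell''<\infty$.
3. $f$ and $\partial_yf$ are bounded and continuous, and $g\in C^2$ has bounded $g',g''$.

This assumption is in force throughout. The costs are called *monotone* if $\partial_yf\ge0$ and $\inf g'>0$.

Put $\Theta(q)=\min_{a\in\mathbb R}\{aq+\ell(a)\}$. The minimiser is $\Theta'(q)$, and $-\Theta''$ is continuous and lies between two positive constants.

**Proposition 2.3.** *The equation*
$$\partial_tv+\tfrac12\partial_y^2v+b_1\partial_yv+\Theta(b_2\partial_yv)+f=0,\qquad v(T,\cdot)=g,\tag{2.2}$$
*has a unique solution in $\mathcal W$. This remains true for bounded Borel $f$, and $u:=\partial_yv$ is locally Lipschitz as a function of $f$ for the uniform norms. For monotone costs, $\inf u>0$.*

*Proof.* See Appendix B. ∎

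Set $a^*(t,y)=\Theta'(b_2(y)u(t,y))$. **We take $\mathbb A=[-M,M]$ with any $M>\|a^*\|_\infty$.** Let $\hat X$ be the solution from $x$ of the equation with drift $b_1+b_2a^*$, and let $L$ be its occupation density. Put
$$\hat\alpha_t=a^*(t,\hat X_t),\qquad Y_t=u(t,\hat X_t).$$

The function $G(t,y,a)=\ell(a)+ab_2u-\Theta(b_2u)$ satisfies $c(a-a^*)^2\le G\le C(a-a^*)^2$. For any control and any corresponding solution, Itô's formula gives
$$v(t,X_t)+\int_0^t\big(\ell(\alpha_s)+f(s,X_s)\big)ds=v(0,X_0)+\int_0^tG(s,X_s,\alpha_s)ds+\int_0^tu(s,X_s)dB_s.\tag{2.3}$$
Thus $J(\alpha)\ge v(0,x)$. Equality forces $\alpha=a^*(t,X)$, hence $X=\hat X$ and $\alpha=\hat\alpha$. So *if $\hat\alpha$ is admissible, it is the unique optimal control*.

**Lemma 2.4.** *For each control and each initial value, (1.1) has a strong solution. These solutions can be chosen nondecreasing in the initial value.*

*Proof.* See Appendix A. ∎

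A *perturbed family* $(X^z)_{z\ne0}$ is any choice of solutions with control $\hat\alpha$ and initial values $x+z$. We do not assume that these are unique. For a positive process $\Psi$, put
$$\mathcal Y[\Psi]_t=\Psi_t^{-1}\,\mathbb E\Big[\Psi_Tg'(\hat X_T)+\int_t^T\Psi_s\,\partial_yf(s,\hat X_s)ds\,\Big|\,\mathcal F_t\Big].$$
Let $H(t,y,p,a)=\ell(a)+f(t,y)+(b_1(t,y)+b_2(y)a)p$. We say that *the SMP holds with $\Psi$* if
$$\partial_aH(t,\hat X_t,\mathcal Y[\Psi]_t,\hat\alpha_t)\,(a-\hat\alpha_t)\ge0\quad\text{for all }a\in\mathbb A,\quad\mathbb P\otimes dt\text{-a.e.}$$
Since $\hat\alpha$ is interior and $\ell'(\hat\alpha)=-b_2(\hat X)Y$, this is equivalent to
$$\mathcal Y[\Psi]=Y\quad\text{a.e. on }\{b_2(\hat X)\neq0\}.\tag{2.4}$$

## 3. The range of validity of the maximum principle

**Theorem 3.1 (Characterisation).** *For a bounded Borel function $b_2$, the following are equivalent.*

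1. *$[b_2]=0$.*
2. *For all $T,x,b_1,\ell,f,g$ as in Section 2.3, $\hat\alpha$ is admissible and is the unique optimal control. Moreover, there is a positive continuous process $\Phi$ such that $(X^z-\hat X)/z\to\Phi$ ucp as $z\to0$ for every perturbed family, and the SMP holds with $\Phi$.*
3. *For one choice of data with monotone costs and one perturbed family, $(X^z_T-\hat X_T)/z$ has a finite limit in probability as $z\to0$.*

*Idea of the proof.* We factor $X^z-\hat X$ into a regular part and a part driven by $(b_2(X^z)-b_2(\hat X))^2$. For monotone costs, the second factor moves the right and left quotients in opposite directions. A two-sided limit forces it to be trivial, and a recursion over scales turns this into $[b_2]=0$. See Subsection 6.3.

**Theorem 3.2 (Corrected SMP).** *Suppose that $[b_2]$ exists. Then $\hat\alpha$ is admissible and is the unique optimal control. If moreover $\ell(a)=a^2/2$, the following hold.*

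(a) *As $z\to0^\pm$, $(X^z-\hat X)/z$ converges ucp to a positive process $\Phi^\pm$, independent of the perturbed family, and*
$$\frac{\Phi^+_t}{\Phi^-_t}=\exp\Big(\int_0^tY_s\,dA_s\Big),\qquad A_t=\int_{\mathbb R}L^y_t\,[b_2](dy).$$

(b) *$\mathcal Y[\sqrt{\Phi^+\Phi^-}]=Y$, so the SMP holds with $\sqrt{\Phi^+\Phi^-}$.*

(c) *If the costs are monotone and $[b_2]\ne0$, then $\mathcal Y[\Phi^-]_t<Y_t<\mathcal Y[\Phi^+]_t$ a.s. for every $t<T$. The SMP then fails with $\Phi^+$ and with $\Phi^-$.*

*Proof.* See Subsection 6.2. ∎

**Theorem 3.3 (The exponent 1/2).** *Suppose that the costs are monotone and that*
$$b_2(y)=\sum_{n\ge1}2^{-n\gamma}n^{\nu}\cos(2^ny),\qquad0<\gamma<1,\ \nu\in\mathbb R.$$

(a) *If $\gamma>\frac12$, or $\gamma=\frac12$ and $\nu<0$, then statement 2 of Theorem 3.1 holds.*

(b) *If $\gamma=\frac12$ and $0\le\nu\le\frac12$, then $\hat\alpha$ is admissible and optimal, but $(X^z_T-\hat X_T)/z$ has no finite limit in probability, for any perturbed family.*

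(c) *If $\gamma<\frac12$, or $\gamma=\frac12$ and $\nu>\frac12$, then (1.1) with control $\hat\alpha$ has at least two strong solutions, and no admissible control is optimal.*

*Proof.* See Subsection 6.4. ∎

The choice $(\gamma,\nu)=(\frac12,0)$ gives a $\frac12$-Hölder function. The choice $(\frac12,1)$ gives a function that is Hölder of every order below $\frac12$.

**Theorem 3.4 (A continuum of local minimisers).** *Suppose that $[b_2]$ exists, that $b_2$ has distinct one-sided limits at $y_0$, and that $g'(y_0)\ne0$. There are $\kappa_0,r_0>0$ and admissible controls $(\alpha^\kappa)_{0\le\kappa\le\kappa_0}$, with $\alpha^0=\hat\alpha$, such that:*

(a) *$J(\alpha)>J(\alpha^\kappa)$ whenever $0<\|\alpha-\alpha^\kappa\|_{L^\infty(\mathbb P\otimes dt)}\le r_0$. If $\alpha$ is not admissible, this holds for each of its solutions.*

(b) *The map $\kappa\mapsto J(\alpha^\kappa)$ is continuous and strictly increasing.*

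(c) *If $\ell(a)=a^2/2$ and $\kappa>0$, the one-sided first variations along $\alpha^\kappa$ exist, and the SMP for $\alpha^\kappa$ fails with their geometric mean.*

*Idea of the proof.* We take the optimal control for the running cost increased by $\kappa$ to the right of $y_0$, at times near $T$. A nearby control can save this amount only by moving the state to the other side of $y_0$, where that control is far from the optimal feedback. See Subsection 6.5.

In particular, small convex perturbations of the control cannot distinguish the optimum from the other $\alpha^\kappa$.

## 4. The state equation with frozen optimal control

From now on we write $b=b_2$. A *$K$-process* is a process $X_0+\int_0^tm_sds+B_t$ with $X_0$ deterministic and $m$ progressive, $|m|\le K$. We set $m=0$ after time $T$. All solutions of (1.1) are $K$-processes for one fixed $K$, and so are their convex combinations.

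**Lemma 4.1.** *Let $X,X',X^n$ be $K$-processes, let $\sigma\le T$ be a stopping time, and let $0<t\le T$.*

(a) *For Borel $\phi\ge0$, $\mathbb E[\phi(X_{\sigma+t})|\mathcal F_\sigma]\le CP_{2t}\phi(X_\sigma)$. For bounded $\phi$,*
$$\big|\mathbb E[\phi(X_{\sigma+t})|\mathcal F_\sigma]-P_t\phi(X_\sigma)\big|\le C\sqrt t\,\|\phi\|_\infty.$$

(b) *For $F\in\mathbb L$ and $s\le t$, $\mathbb E[\int_s^tF(r,X_r)^2dr|\mathcal F_s]\le C(t-s)^{1/4}\|F\|_{\mathbb L}^2$.*

(c) *If $F\in\mathbb L$ and $X^n\to X$ ucp, then $F(\cdot,X^n)\to F(\cdot,X)$ in $L^2(\mathbb P\otimes dt)$.*

(d) *If $[\phi]$ exists, then for all $h,N>0$,*
$$\mathbb E\big[|\phi(X_{\sigma+t})-\phi(X'_{\sigma+t})|^2\,\mathbf 1\{|X_{\sigma+t}-X'_{\sigma+t}|\le h,\ |X'_{\sigma+t}|\le N\}\,\big|\,\mathcal F_\sigma\big]\le C_N\,h/\sqrt t.$$

For a pair $X,X'$, write $Z=X-X'$ and
$$\Delta F=F(t,X_t)-F(t,X'_t),\qquad\overline F=\int_0^1F(t,X'_t+\lambda Z_t)\,d\lambda.$$
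Thus $\Delta F=Z\,\overline{\partial_yF}$ when $F$ is absolutely continuous in $y$.

**Lemma 4.2.** *Let $X,X'$ be $K$-processes with*
$$dZ=(\Delta\beta+r_tZ_t+R_t)\,dt.\tag{4.1}$$
*Here $\beta(t,y)$ is bounded and Borel, $r,R$ are progressive, and $\mathbb E[\int_s^tr^2|\mathcal F_s]\le K'(t-s)^{1/4}$. Then*
$$Z_t=\Gamma_t\Big(Z_0+\int_0^t\rho_s\Gamma_s^{-1}R_s\,ds\Big),$$
*where $\frac13\le\rho\le3$ and $\Gamma$ is positive, continuous and adapted, with $\Gamma_0=1$. For $n\in\mathbb Z$,*
$$\mathbb E\Big[\sup_{s\le t\le T}(\Gamma_t/\Gamma_s)^n\Big|\mathcal F_s\Big]\le C(n,T,K,K',\|\beta\|_\infty).\tag{4.2}$$
*Suppose that $\beta,X'$ are fixed, $X\to X'$ ucp and $r\to r^0$ in $L^2(\mathbb P\otimes dt)$. Then $\rho\to1$ ucp, and $\Gamma$ converges ucp to the process associated with $(X',X',r^0)$.*

Both lemmas are proved in Appendix A. Unless stated otherwise, we now take $X'=\hat X$ and let $X=X^z$ be any solution with control $\hat\alpha$ and initial value $x+z$. The value $z=0$ is allowed. We usually omit the index $z$, and write $\zeta=Z/z$ when $z\ne0$.

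**Proposition 4.3 (Factorisation).** *We have*
$$Z=\Gamma S,\qquad S_t=z+\frac12\int_0^t\theta_s\Gamma_s^{-1}Y_s(\Delta b)_s^2\,ds,\tag{4.3}$$
*where $c\le\theta\le C$ and (4.2) holds uniformly over $z$ and the choice of solution. There is a positive continuous process $\Phi$, satisfying (4.2), such that $Z\to0$ ucp implies $\Gamma\to\Phi$ ucp. If $\ell(a)=a^2/2$, it also implies $\theta\to1$ ucp.*

**Proposition 4.4 (Averaging).** *Suppose that $[b]$ exists.*

(a) *If $z=0$, then $Z\equiv0$. The variables $\sup_t|\zeta_t|$, $z\ne0$, are bounded in probability.*

(b) *Suppose that $[\phi]$ exists, and put $A^\phi_t=\int L^y_t\,[\phi](dy)$. Then, as $z\to0$,*
$$\frac1{|z|}\int_0^t(\Delta\phi)^2_s\,ds-\int_0^t|\zeta_s|\,dA^\phi_s\longrightarrow0\quad\text{ucp}.$$

The proofs are in Subsection 6.1. They require only that $f$ be bounded and Borel.

## 5. Application to particular coefficients

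**Bounded variation.** If $b$ has locally bounded variation, then
$$[b]=\sum_y\big(b(y+)-b(y-)\big)^2\delta_y.\tag{5.1}$$
Indeed, for $\chi\in C_c(\mathbb R)$ and $h>0$,
$$\int\chi\,d\mu_h=\iint\Big(\frac1h\int\chi(y)\mathbf 1\{r,r'\in(y,y+h]\}\,dy\Big)db(r)\,db(r').$$
The inner expression is bounded, has bounded support, and tends to $\chi(r)\mathbf 1\{r=r'\}$. Negative $h$ follow by translation. Thus Theorem 3.2 covers every $b_2$ allowed in [3], while statement 2 of Theorem 3.1 holds only for those without jumps.

**Unbounded variation.** Every bounded $b\in H^{1/2}_{\rm loc}$ has $[b]=0$. After localisation, this follows from Plancherel's formula and dominated convergence, since $|h|^{-1}|e^{i\xi h}-1|^2\le2|\xi|$. The class includes the bounded Hölder functions of exponent above $1/2$.

**The corridor coefficient.** The insurance model of [3] has $b(y)=-\operatorname{sgn}(y)\mathbf 1\{|y|>\varrho\}$, so $[b]=\delta_{-\varrho}+\delta_\varrho$. Replace its cost by $\ell(a)=a^2/2$, $f=0$ and $g(y)=\sqrt{1+y^2}$. Then
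$$\Phi^+_t/\Phi^-_t=\exp\Big(\int_0^tu(s,\varrho)\,dL^\varrho_s+\int_0^tu(s,-\varrho)\,dL^{-\varrho}_s\Big).$$
As $u(T,\varrho)=g'(\varrho)\ne0$, the two processes differ. Theorem 3.4 also applies, with $y_0=\varrho$.

## 6. Proofs of the main results

### 6.1. Proofs of the propositions in Section 4

*Proof of Proposition 4.3.* Put $k(\xi,p)=\int_0^\xi\Theta'(sp)\,ds$. Then $\partial_\xi k(b(\hat X),Y)=\hat\alpha$, $\partial^2_\xi k=p\,\Theta''(\xi p)$, and $\partial_pk$ is continuous. Taylor's formula gives
$$\hat\alpha\,\Delta b=k(b(X),Y)-k(b(\hat X),Y)+\tfrac12\eta\,Y(\Delta b)^2,$$
where
$$\eta=-2\int_0^1(1-\lambda)\,\Theta''\big(Y(b(\hat X)+\lambda\Delta b)\big)d\lambda\in[c,C].$$
For $\ell(a)=a^2/2$ we have $\eta=1$. Moreover,
$$k(b(X),Y)=k(b(X),u(t,X))+\vartheta\,\Delta u,\qquad\vartheta=-\int_0^1\partial_pk(b(X),Y+\lambda\Delta u)\,d\lambda.$$
Since $dZ=(\Delta b_1+\hat\alpha\Delta b)dt$, equation (4.1) holds with
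$$\beta=b_1+k(b,u),\qquad r=\vartheta\,\overline{\partial_yu},\qquad R=\tfrac12\eta\,Y(\Delta b)^2.$$
The process $\vartheta$ is bounded, so Lemma 4.1(b) gives the required bound on $r$. Lemma 4.2 now yields (4.3) with $\theta=\rho\eta$.

Let $\Phi$ be the process $\Gamma$ obtained for $X=\hat X$. If $Z\to0$ ucp, Lemma 4.1(c) gives $b(X)\to b(\hat X)$ and $\overline{\partial_yu}\to\partial_yu(\cdot,\hat X)$ in $L^2(\mathbb P\otimes dt)$. Hence $r$ converges in $L^2$ to its value for $X=\hat X$. The last part of Lemma 4.2 completes the proof. ∎

*Proof of Proposition 4.4.* (a) Let
$$\tau=T\wedge\inf\{t:\Gamma_t\notin(1/N,N)\text{ or }|\hat X_t|\ge N\}.$$
Then $\mathbb P(\tau<T)\le C/N$. Fix $h>0$ with $h\ge|z|$, and put $\sigma_j=\inf\{t\le\tau:|S_t|\ge2^jh\}$ for $j\ge0$, with $\inf\emptyset=\infty$. If $\sigma_{j+1}\le\sigma_j+\delta<\infty$, then (4.3) gives
$$2^jh\le CN\int_{\sigma_j}^{\sigma_j+\delta}(\Delta b)^2\,\mathbf 1\{|Z|\le2^{j+1}Nh,\ |\hat X|\le N\}\,dt.$$
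By Lemma 4.1(d) and Markov's inequality, this event has probability at most $C_N\sqrt\delta$ given $\mathcal F_{\sigma_j}$. Choose $\delta=\delta_N$ so that the bound is at most $\frac12$. Then
$$\mathbb Ee^{-\sigma_{j+1}}\le q_N\,\mathbb Ee^{-\sigma_j},\qquad q_N=\tfrac12(1+e^{-\delta})<1.$$
Consequently
$$\mathbb P\big(\sup_t|Z_t|>2^jNh\big)\le C/N+e^Tq_N^{\,j}.$$
Taking $h=|z|$ proves boundedness in probability. For $z=0$, take $h=\varepsilon2^{-j}/N$, and let $j\to\infty$ and then $N\to\infty$.

(b) **Step 1: equicontinuity.** Put $Q_t=|z|^{-1}\int_0^t(\Delta b)^2ds$. Let $\tilde Q$ be the same integral restricted to $\{|Z|\le N|z|,\ |\hat X|\le N\}$. Lemma 4.1(d) gives $\mathbb E[\tilde Q_t-\tilde Q_s|\mathcal F_s]\le C_N\sqrt{t-s}$. By Khasminskii's bound,
$$\mathbb E(\tilde Q_t-\tilde Q_s)^4\le C_N(t-s)^2.$$
By (a), $\mathbb P(Q\ne\tilde Q)\to0$ as $N\to\infty$, uniformly in $z$. Kolmogorov's criterion shows that the processes $Q$ are tight in $C[0,T]$. Part (a) also gives $Z\to0$, and hence $\Gamma\to\Phi$, ucp. From (4.3) we conclude that, for each $\varepsilon>0$,
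$$\lim_{\delta\to0}\limsup_{z\to0}\mathbb P\Big(\sup_{|t-s|\le\delta}|\zeta_t-\zeta_s|>\varepsilon\Big)=0.\tag{6.1}$$

**Step 2: freezing the difference.** Put $\underline s=\delta\lfloor s/\delta\rfloor$ and $\tilde X_s=\hat X_s+Z_{\underline s}$. For each $s$, this is the value at time $s$ of the $K$-process $t\mapsto\hat X_t+Z_{t\wedge\underline s}$. Lemma 4.1(d), with $\sigma=0$, gives
$$\frac1{|z|}\mathbb E\int_0^T|\phi(X_s)-\phi(\tilde X_s)|^2\,\mathbf 1\{|X_s-\tilde X_s|\le\varepsilon|z|,\ |X_s|\le N\}\,ds\le C_N\varepsilon,$$
with $C_N$ independent of $\delta$ and $z$. Together with (6.1), this shows that
$$\frac1{|z|}\int_0^T|\phi(X_s)-\phi(\tilde X_s)|^2ds\to0\tag{6.2}$$
in probability when first $z\to0$ and then $\delta\to0$.

**Step 3: the frozen integral.** Let $\mu_h$ be the measures of Definition 2.1 for $\phi$. Put $e(h)=\sup_t|\int L^y_t\mu_h(dy)-A^\phi_t|$ and $e(0)=0$. For each $t$, the function $L_t^{\cdot}$ is continuous with compact support, so the integral converges as $h\to0$. It is monotone in $t$ and its limit is continuous. Therefore $e(h)\to0$ a.s.

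Applying the occupation formula on each interval of the grid gives
$$\sup_t\Big|\frac1{|z|}\int_0^t(\phi(\tilde X_s)-\phi(\hat X_s))^2ds-\int_0^t|\zeta_{\underline s}|\,dA^\phi_s\Big|\le2\sum_{i\delta\le T}|\zeta_{i\delta}|\,e(Z_{i\delta}).$$
For fixed $\delta$, the right side tends to $0$ in probability. Now let $\delta\to0$, using (6.1), (6.2) and the triangle inequality in $L^2(0,t)$. ∎

### 6.2. Proof of Theorem 3.2

Admissibility follows from Proposition 4.4(a), and optimality from (2.3).

(a) For $\pm z>0$, the process $\Sigma=S/z$ satisfies $\Sigma=1\pm\frac12\int\theta\Gamma^{-1}Y\,dQ$. By Proposition 4.4, $Q-\int|\zeta|\,dA$ tends to $0$ ucp and has total variation bounded in probability. The integrand $\theta\Gamma^{-1}Y$ converges ucp to the continuous process $Y/\Phi$. Approximating this limit uniformly by step processes, we may therefore replace $dQ$ by $|\zeta|\,dA=\Gamma|\Sigma|\,dA$. This gives
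$$\Sigma_t=1\pm\frac12\int_0^tY_s|\Sigma_s|\,dA_s+o(1),$$
with an error that tends to $0$ ucp. Without the error, the equation is solved by $\exp(\pm\frac12\int Y\,dA)$. Gronwall's lemma, applied pathwise, yields
$$\zeta\to\Phi^\pm:=\Phi\exp\Big(\pm\frac12\int_0^\cdot Y\,dA\Big)\quad\text{ucp}.\tag{6.3}$$
This proves (a), and shows that $\Phi=\sqrt{\Phi^+\Phi^-}$.

(b) The next three displays hold for general $\ell$. Subtracting (2.3) for $\hat X$ from (2.3) for $X$ gives
$$(\Delta v)_t-(\Delta v)_0+\int_0^t\Delta f\,ds-\int_0^t\Delta u\,dB=\int_0^tG(s,X_s,\hat\alpha_s)\,ds.\tag{6.4}$$
Suppose that $\zeta\to\Psi$ ucp. By Lemma 4.1(c), $\Delta u/z=\zeta\,\overline{\partial_yu}$ converges to $\Psi\,\partial_yu(\cdot,\hat X)$ in $L^2(0,T)$, in probability. So the left side of (6.4), divided by $z$, converges ucp to
$$\Lambda_t(\Psi):=\Psi_tY_t-Y_0+\int_0^t\Psi_s\,\partial_yf(s,\hat X_s)ds-\int_0^t\Psi_s\,\partial_yu(s,\hat X_s)dB_s.$$
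For the right side, we have
$$G(s,X_s,\hat\alpha_s)\le C\big(Y\Delta b+b(X)\Delta u\big)^2,\qquad\frac1{|z|}\int_0^T(\Delta u)^2ds\to0\ \text{ in probability}.\tag{6.5}$$

For $\ell(a)=a^2/2$, the inequality in (6.5) is an equality with $C=\frac12$. Proposition 4.4(b) then gives
$$\Lambda(\Phi^+)=\frac12\int_0^\cdot Y^2\Phi^+\,dA.$$
Apply the product rule to $\Phi Y=\Phi^+Y\exp(-\frac12\int Y\,dA)$. The $dA$ terms cancel, so $\Lambda(\Phi)=0$. Hence $\Phi Y+\int\Phi\,\partial_yf\,ds$ is a local martingale. It is bounded by the integrable variable $C\sup_t\Phi_t$, so it is a martingale. As $Y_T=g'(\hat X_T)$, we obtain $\mathcal Y[\Phi]=Y$.

(c) Here $Y\ge c$, $g'\ge c$ and $\partial_yf\ge0$. Since $[b]\ne0$, Girsanov's theorem gives $\mathbb P(A_T>A_t|\mathcal F_t)>0$ a.s. The strict inequalities follow from (6.3) and (b). Finally $b$ is not zero a.e., so (2.4) fails. ∎

### 6.3. Proof of Theorem 3.1

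**1 implies 2.** Admissibility and optimality are part of Theorem 3.2. Proposition 4.4(b) gives $Q_T\to0$ in probability. Hence $S/z\to1$ and $\zeta\to\Phi$ ucp. By (6.4) and (6.5), $\Lambda(\Phi)=0$, and so $\mathcal Y[\Phi]=Y$ as above.

**2 implies 3** by Lemma 2.4.

**3 implies 1.** *Step 1.* Since $Y\ge c$, the process $S$ is nondecreasing, and $z\le S_t\le Z_T/\Gamma_T$. Thus $Z\to0$ and $\Gamma\to\Phi$ ucp, and $S_T/z=\zeta_T/\Gamma_T$ has a two-sided limit in probability. But $S_T/z\ge1$ for $z>0$, and $S_T/z\le1$ for $z<0$. The limit is therefore $1$.

For $z>0$, put $\tau=T\wedge\inf\{t:\Gamma_t\notin(1/N,N)\text{ or }S_t\ge2z\}$. By (4.3) and bounded convergence,
$$\mathbb E\int_0^\tau(\Delta b)^2dt\le CN\,\mathbb E(S_\tau-z)=o(z),\qquad z/N\le Z\le2Nz\ \text{ on }[0,\tau].\tag{6.6}$$

Fix $R>0$. Tanaka's formula gives $\sup_y\mathbb E(L^y_T)^2<\infty$. The function $y\mapsto\mathbb EL^y_T$ is positive and lower semicontinuous. Also $\mathbb P(\tau<T)\le C/N+o(1)$. We can therefore fix $N$ such that, for all small $z$,
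$$c\le\mathbb EL^y_\tau\le C\qquad\text{for }|y|\le R+1.\tag{6.7}$$

*Step 2.* Let $z=\varepsilon h$, where $\varepsilon\le1/(2N)$ will be fixed below. Put
$$\phi_h=P_{h^2}b,\qquad E(h,r)=h^2\int_{-r}^r|\phi_h'|^2dy.$$
Since $|\phi_h'|\le C/h$, the quantity $E$ is bounded for bounded $r$. Lemma 4.1(a) and Jensen's inequality give
$$(\Delta\phi_h)_s^2\le2\,\mathbb E\big[(\Delta b)^2_{s+h^2}\big|\mathcal F_s\big]+Ch^2.$$
Integrating over $\{s<\tau\}$ and using (6.6), we obtain $\mathbb E\int_0^\tau(\Delta\phi_h)^2ds=o(h)$.

For $s<\tau$, Taylor's formula and (6.6) give
$$|\phi_h'(\hat X_s)|^2\le\frac{2N^2}{z^2}(\Delta\phi_h)_s^2+4Nz\int_0^{2Nz}|\phi_h''(\hat X_s+w)|^2dw.$$
Multiply by $h^2\mathbf 1\{|\hat X_s|\le r\}$, integrate over $[0,\tau]$, and take expectations. By (6.7), uniformly in $r\le R+1$,
$$E(h,r)\le o(h)+C\varepsilon^2h^4\int_{-r-h}^{r+h}|\phi_h''|^2dy,\tag{6.8}$$
where $C$ does not depend on $\varepsilon$.

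Now $\phi_h''=p'_{3h^2/4}*\phi'_{h/2}$. This kernel has $L^1$ norm at most $C/h$, and its mass outside $[-\sqrt h,\sqrt h]$ is $O(e^{-c/h})$. By Young's inequality,
$$h^4\int_{-r-h}^{r+h}|\phi_h''|^2dy\le CE\big(h/2,\,r+2\sqrt h\big)+Ch^2.\tag{6.9}$$
Fix $\varepsilon$ so small that (6.8) and (6.9) imply
$$E(h,r)\le o(h)+\tfrac12E\big(h/2,\,r+2\sqrt h\big).$$
Iterate this inequality starting from $r=R$. For small $h$, the radii stay below $R+7\sqrt h\le R+1$. Since $E$ is bounded, we obtain $E(h,R)=o(h)$.

*Step 3.* The radius $R$ was arbitrary. So on every bounded interval $\|\phi_h'\|_{L^2}=o(h^{-1/2})$, and (6.9) gives $\|\phi_h''\|_{L^2}=o(h^{-3/2})$. From $\phi_h-b=\int_0^hs\,\phi_s''\,ds$ we get $\|b-\phi_h\|_{L^2}=o(h^{1/2})$. Hence
$$\|b(\cdot\pm h)-b\|_{L^2(-R,R)}\le2\|b-\phi_h\|_{L^2(-R-1,R+1)}+h\|\phi_h'\|_{L^2(-R-1,R+1)}=o(h^{1/2}).$$
This says that $[b]=0$. ∎

### 6.4. Proof of Theorem 3.3

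**Step 1: increments of $b$.** Put $\omega(h)=h^\gamma(\log\frac1h)^\nu$. We claim that for each small $h>0$ there is $l\in[h,Ch]$ such that, for every interval $I$ of length $l$,
$$\sup_y|b(y+h)-b(y)|\le C\omega(h),\qquad\frac1l\int_I|b(y+h)-b(y)|^2dy\ge c\,\omega(h)^2.\tag{6.10}$$
Let $d_k=2^{-k\gamma}k^\nu$, and choose $n$ with $1\le2^nh<2$. Then $d_n$ is comparable to $\omega(h)$, and
$$d_k/d_n\le2^{(n-k)\gamma}(1+|n-k|)^{|\nu|}.$$
Thus $\sum_kd_k\min(2,2^kh)\le Cd_n$, which is the upper bound.

For the lower bound, take $l=2\pi2^{m-n}$. The increments of the terms with $k\ge n-m$ are orthogonal in $L^2(I)$. The one with $k=n$ has root mean square $\sqrt2\,d_n\sin(2^{n-1}h)\ge d_n/2$. The terms with $k<n-m$ contribute at most
$$2d_n\sum_{i>m}2^{-i(1-\gamma)}(1+i)^{|\nu|}$$
in the uniform norm. This is at most $d_n/4$ for a large fixed $m$, which proves (6.10).

**Step 2: cases (a) and (b).** In case (a), $\omega(h)^2=o(h)$, so $[b]=0$.

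In case (b), take $z=0$. By (4.3) and (6.10), $|\dot S|\le C'|S|\log(1/|S|)$ while $|S|$ is small, with a finite random $C'$. Osgood's lemma gives $S\equiv0$, so $\hat\alpha$ is admissible. On the other hand, $\omega(h)^2\ge h$ for small $h$. By (6.10), statement 1 of Theorem 3.1 fails, and therefore so does statement 3.

**Step 3: a second solution in case (c).** Here $\sum_j2^{-j}\omega(2^{-j})^{-2}<\infty$. Let $z>0$, so that $S$ is positive and nondecreasing. Put
$$\tau=T\wedge\inf\{t:\Gamma_t\notin(1/N,N)\},\qquad\sigma_j=\tau\wedge\inf\{t:S_t\ge2^{-j}\},\qquad\delta_j=4^{-j}.$$
On the event $\{\sigma_{j+1}\le s<\sigma_j\}\in\mathcal F_s$, we have $2^{-j-1}/N\le Z_s\le2^{-j}N$.

Over $[s,s+\delta_j]$, the increments of $X$ and $\hat X$ differ from that of $B$ by at most $K\delta_j$. Apply (6.10) with $h=Z_s$ and $I$ centred at $\hat X_s$. On $I$, the Gaussian density with mean $\hat X_s$ and variance $\delta_j$ is at least $c_N/|I|$. So on this event, for $j\ge j_0(N)$,
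$$\mathbb E\big[(\Delta b)^2_{s+\delta_j}\big|\mathcal F_s\big]^{1/2}\ge c_N\,\omega(2^{-j})-C\omega(K\delta_j)\ge\tfrac12c_N\,\omega(2^{-j}).$$
Square, integrate in $s$, and use (4.3):
$$\omega(2^{-j})^2\,\mathbb E(\sigma_j-\sigma_{j+1})\le C_N\Big(\mathbb E\int_{\sigma_{j+1}}^{\sigma_j}(\Delta b)^2ds+\delta_j\Big)\le C_N2^{-j}.$$
Since $\sigma_j=0$ for large $j$, we can sum over $j\ge i\ge j_0(N)$ to bound $\mathbb E\sigma_i$. For $0<t<T$, this gives
$$\mathbb P\big(Z^z_t<2^{-i}/N\big)\le\mathbb P(\tau<T)+\mathbb P(\sigma_i>t)\le\frac CN+\frac{C_N}t\sum_{j\ge i}\frac{2^{-j}}{\omega(2^{-j})^2},\tag{6.11}$$
uniformly in $z>0$.

Take the monotone family of Lemma 2.4, and let $X^+=\lim_nX^{1/n}$. The convergence is uniform, because the paths of $X^{1/n}-B$ are $K$-Lipschitz. By Lemma 4.1(c), $X^+$ solves (1.1) from $x$ with control $\hat\alpha$. In (6.11), let $z\downarrow0$, then $i\to\infty$, and then $N\to\infty$. We find $X^+_t>\hat X_t$ a.s. Hence $\hat\alpha$ is not admissible.

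**Step 4: the infimum is not attained.** By (2.3), every admissible control now has $J(\alpha)>v(0,x)$. It remains to show that $\inf J=v(0,x)$.

On a grid of mesh $\delta$, define a control and its state recursively as follows. On $[t_i,t_{i+1})$, let $\alpha$ equal $a^*(t_i,X_{t_i})$ rounded to a finite $\delta$-net of $\mathbb A$. On each event $\{\alpha_{t_i}=a\}\in\mathcal F_{t_i}$, the drift on this interval is the Borel function $b_1+ab$. Zvonkin's theorem and induction show that $\alpha$ is admissible.

Since $a^*$ is bounded and uniformly continuous, $\mathbb E\int_0^T(\alpha_t-a^*(t,X_t))^2dt\to0$ as $\delta\to0$. By (2.3), $J(\alpha)\to v(0,x)$. ∎

### 6.5. Proof of Theorem 3.4

Recall that $u(T,y_0)=g'(y_0)\ne0$ and $|\Theta''|\ge c$. Hence there are $\delta\in(0,T)$ and $r_0>0$ such that $|a^*(t,y)-a^*(t,y')|\ge3r_0$ whenever
$$t\in I:=[T-\delta,T],\qquad y_0-\delta\le y'<y_0<y\le y_0+\delta.\tag{6.12}$$
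Put $\iota=\mathbf 1_{(y_0,\infty)}$ and $\pi(t,y)=\mathbf 1_I(t)\iota(y)$. Let $v^\kappa,u^\kappa,a^\kappa,\hat X^\kappa,\alpha^\kappa$ be the objects of Section 2.3 for the running cost $f+\kappa\pi$.

By Proposition 2.3, $a^\kappa$ is continuous in $\kappa$ for the uniform norm. So for small $\kappa$ we have $\|a^\kappa\|_\infty<M$, and $|a^\kappa(t,y)-a^\kappa(t,y')|\ge2r_0$ under (6.12). By Proposition 4.4(a), $\alpha^\kappa$ is admissible. It is the unique minimiser of $J+\kappa\Pi$, where $\Pi(\alpha)=\mathbb E\int_0^T\pi(t,X_t)dt$.

(a) Let $\|\alpha-\alpha^\kappa\|_\infty\le r_0$, and let $X$ solve (1.1) with control $\alpha$. We use the notation of Section 4 for the pair $(X,\hat X^\kappa)$, and put
$$\xi=\alpha-a^\kappa(t,X)=(\alpha-\alpha^\kappa)-\Delta a^\kappa.$$
Identity (2.3) for the modified problem gives
$$J(\alpha)-J(\alpha^\kappa)\ge c\,\mathbb E\int_0^T\xi^2dt-\kappa\,\mathbb E\int_0^T|\Delta\pi|\,dt.$$
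If $\Delta\pi\ne0$ and $|Z|\le\delta$, then outside a null set the two states are placed as in (6.12). In that case $|\xi|\ge r_0$. Therefore
$$|\Delta\pi|\le\xi^2/r_0^2+Z^2/\delta^2\quad\text{a.e.}$$

Next, $Z_0=0$ and $dZ=\big(\Delta(b_1+ba^\kappa)+b(X)\xi\big)dt$. Apply Lemma 4.2, and use (4.2) after conditioning on $\mathcal F_s$:
$$\mathbb EZ_t^2\le C\int_0^t\mathbb E\big[(\Gamma_t/\Gamma_s)^2\xi_s^2\big]ds\le C\,\mathbb E\int_0^T\xi^2ds.$$
The constants do not depend on $\alpha$ or on small $\kappa$. Hence
$$J(\alpha)-J(\alpha^\kappa)\ge(c-C\kappa)\,\mathbb E\int_0^T\xi^2dt.$$
Choose $\kappa_0<c/C$. The right side vanishes only if $\xi=0$, and then $Z=0$ and $\alpha=\alpha^\kappa$.

(b) Continuity follows from Girsanov's theorem and the continuity of $\kappa\mapsto a^\kappa$.

Let $\kappa<\kappa'$. We first show that $\alpha^\kappa\ne\alpha^{\kappa'}$. Otherwise the two states coincide by admissibility. Their law at each positive time is equivalent to Lebesgue measure, so $bu^\kappa=bu^{\kappa'}$ a.e. Then $w=(v^{\kappa'}-v^\kappa)/(\kappa'-\kappa)$ satisfies
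$$\partial_tw+\tfrac12\partial_y^2w+b_1\partial_yw+\pi=0,\qquad w(T,\cdot)=0,\qquad b\,\partial_yw=0.$$
Let $U,U'$ be the solutions with drift $b_1$ starting from $y<y'$. By Lemma 4.2, $\inf_t(U'_t-U_t)>0$ a.s. Itô's formula gives
$$w(0,y')-w(0,y)=\mathbb E\int_I\mathbf 1\{U_t\le y_0<U'_t\}\,dt.$$
This is positive, because $U$ crosses $y_0$ from below during $I$ with positive probability. So $w(0,\cdot)$ is strictly increasing. But $b\ne0$ on an interval adjacent to $y_0$, and there the continuous function $\partial_yw$ vanishes at all times. This is a contradiction.

By uniqueness of the minimisers, we now have
$$(J+\kappa\Pi)(\alpha^\kappa)<(J+\kappa\Pi)(\alpha^{\kappa'}),\qquad(J+\kappa'\Pi)(\alpha^{\kappa'})<(J+\kappa'\Pi)(\alpha^{\kappa}).$$
Adding these gives $\Pi(\alpha^{\kappa'})<\Pi(\alpha^\kappa)$. The first inequality then gives $J(\alpha^\kappa)<J(\alpha^{\kappa'})$.

(c) All objects now refer to $\alpha^\kappa$, while $\Lambda$ and $\mathcal Y$ are formed with the original $f$. The proof of (6.3) is unchanged.

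The left side of (6.4) acquires the term $\kappa\int\mathbf 1_I\,\Delta\iota\,ds$. As $z\downarrow0$, the probability that $Z>0$ on $[0,T]$ tends to one, and on that event $\Delta\iota=(\Delta\iota)^2$. By (5.1), $[\iota]=\delta_{y_0}$. Proposition 4.4(b) shows that the new term, divided by $z$, tends to $\kappa\int\mathbf 1_I\Phi^+dL^{y_0}$.

The calculation in Subsection 6.2 now gives $\Lambda(\Phi)=-\kappa\int\mathbf 1_I\Phi\,dL^{y_0}$. Since $L_T^{y_0}\sup_t\Phi_t$ is integrable, we obtain, for $t<T$,
$$Y_t-\mathcal Y[\Phi]_t=\kappa\,\Phi_t^{-1}\,\mathbb E\Big[\int_t^T\mathbf 1_I\,\Phi\,dL^{y_0}\Big|\mathcal F_t\Big]>0.$$
So (2.4) fails. ∎

## Appendix A. Proofs of Lemmas 4.1, 4.2 and 2.4

*Proof of Lemma 4.1.* (a) Density bounds of this kind are known [2]; we include a proof. After a time shift, take $\sigma=0$. It suffices to treat bounded smooth $\phi$. Itô's formula gives
$$\mathbb E\phi(X_t)=P_t\phi(X_0)+\int_0^t\mathbb E\big[m_s(P_{t-s}\phi)'(X_s)\big]ds.$$
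Since $|p_t'|\le Ct^{-1/2}p_{2t}$, the second estimate follows.

For $\phi\ge0$, put $n(s)=\mathbb E\,P_{2(t-s)}\phi(X_s)$. Apply the identity at time $s$ to $P_{2(t-s)}\phi$, and use $p_s\le\sqrt2\,p_{2s}$:
$$n(s)\le\sqrt2\,P_{2t}\phi(X_0)+C\int_0^s(s-r)^{-1/2}n(r)\,dr.$$
The singular Gronwall lemma gives $n(t)\le CP_{2t}\phi(X_0)$.

(b) Use (a), apply Cauchy–Schwarz on each rectangle $[s,t]\times[k,k+1]$, and sum over $k$.

(c) The same computation gives
$$\mathbb E\int_0^TF(t,X_t)^2dt\le C\sum_ke^{-|k-X_0|}\|F\|^2_{L^4([0,T]\times[k,k+1])}.$$
We may therefore approximate $F$, uniformly in $n$, by continuous functions with compact support. For these the claim is clear.

(d) This is a variant of Avikainen's inequality [1]. By (a), both variables have conditional density at most $C/\sqrt t$. This settles the case $h>1$.

For $h\le1$, put $F(y)=h^{-1}\int_{-2h}^{2h}|\phi(y+w)-\phi(y)|^2dw$. If $|y-y'|\le h$, averaging over a third point in $[y-h,y+h]$ gives
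$$|\phi(y)-\phi(y')|^2\le F(y)+F(y').$$
By (2.1), $\int_{-N-1}^{N+1}F\le C_Nh$. The density bound finishes the proof. ∎

We use the following linear result [13, Chapter IV]. If $F$ is bounded and Borel and $g$ is as in Assumption 2.2, the unique solution in $\mathcal W$ of $\partial_tw+\frac12\partial_y^2w+F=0$, $w(T)=g$, is
$$w(t)=P_{T-t}g+\int_t^TP_{s-t}F(s)\,ds.\tag{A.1}$$

*Proof of Lemma 4.2.* We use Zvonkin's transformation [19] in the resolvent form of [7]. For large $\lambda$, the equation
$$\chi(t)=\int_t^Te^{-\lambda(s-t)}P_{s-t}\big[\beta(1+\partial_y\chi)\big](s)\,ds$$
defines a contraction for $\partial_y\chi$. Its solution lies in $\mathcal W$ and satisfies $|\partial_y\chi|\le\frac12$. The function $\psi=y+\chi$ solves $\partial_t\psi+\frac12\partial_y^2\psi+\beta\partial_y\psi=\lambda\chi$.

Write the drift of $X'$ as $\beta(t,X')+m'$, where $m'$ is bounded. Put $j=\overline{\partial_y\psi}\in[\frac12,\frac32]$ and $D=\Delta\psi=jZ$. By Itô's formula,
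$$dD=D\,(p\,dt+q\,dB)+\partial_y\psi(t,X)R\,dt,$$
where
$$\rho=\frac{\partial_y\psi(t,X)}j,\qquad q=\frac{\overline{\partial_y^2\psi}}j,\qquad p=\frac{\lambda(j-1)}j+m'q+\rho r.$$
Let $\mathcal E=\exp\big(\int q\,dB+\int(p-\frac12q^2)dt\big)$. Variation of constants gives the stated formula with $\Gamma_t=\mathcal E_t\,j_0/j_t$.

By Lemma 4.1(b), $\mathbb E[\int_s^t(p^2+q^2)|\mathcal F_s]\le C(t-s)^{1/4}$. Apply Khasminskii's bound on successive short intervals. It shows that every exponential moment of $\int_s^T(p^2+q^2)$, given $\mathcal F_s$, is bounded by a constant. The Doob and Cauchy–Schwarz inequalities then give (4.2).

Finally, suppose that $X\to X'$ ucp and $r\to r^0$ in $L^2$. Then $j\to\partial_y\psi(\cdot,X')$ and $\rho\to1$ ucp. By Lemma 4.1(c), $p$ and $q$ converge in $L^2(\mathbb P\otimes dt)$ to their values for $(X',X',r^0)$. Hence $\Gamma$ converges as claimed. ∎

*Proof of Lemma 2.4.* We use the monotone approximation of Gyöngy and Pardoux [8]. Let $b_1^j,b^j$ be mollifications in $y$. Let $X^{n,k}$ solve the equation with the Lipschitz drift $\min_{n\le j\le k}(b_1^j+\alpha_tb^j)$.

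By pathwise comparison, $X^{n,k}$ is nonincreasing in $k$, and nondecreasing in $n$ and in the initial value. Put $X=\lim_n\lim_kX^{n,k}$. The paths of $X^{n,k}-B$ are $K$-Lipschitz, so both limits are uniform and $X$ is a $K$-process. Choose $k(n)$ such that $X^{n,k(n)}\to X$ ucp.

The approximating drift differs from $b_1+\alpha b$ by at most $\sup_{j\ge n}(|b_1^j-b_1|+M|b^j-b|)$. This deterministic function tends to $0$ boundedly and a.e. Parts (a) and (c) of Lemma 4.1 allow us to pass to the limit in the equation. ∎

## Appendix B. Proof of Proposition 2.3

**Truncation.** Replace $\Theta(q)$ by the bounded Lipschitz function $\Theta_n(q)=\Theta((-n)\vee q\wedge n)$. Differentiating (A.1) gives a fixed point equation for $u$. It is a contraction in a uniform norm with an exponential weight in time. We obtain a unique solution $v\in\mathcal W$, and $u$ is Lipschitz in $f$. It suffices to bound $u$ independently of $n$, uniformly over bounded sets of $f$.

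The function $w=v-g$ vanishes at time $T$. It solves a linear equation with bounded drift and source $\frac12g''+b_1g'+\Theta_n(bg')+f$. By Itô's formula, $|w|$ is at most $T$ times the supremum of this source. Since $|\Theta_n(q)|\le Cq^2$, there is $K_0\ge1$, independent of $n$, such that
$$|w|\le K_0,\qquad|\mathcal Lw|\le K_0\big(1+(\partial_yw)^2\big),\qquad\mathcal L=\partial_t+\tfrac12\partial_y^2.$$

**Gradient bound.** We follow Kruzhkov [11]. Extend $w$ by $0$ after time $T$, and mollify it with a kernel that looks forward in time. As $\partial_yw$ is bounded and uniformly continuous, we may assume that $w$ is smooth, $w(T)=0$, and $|\mathcal Lw|\le K_0(2+(\partial_yw)^2)$.

Put $\lambda=8K_0$, $D=e^{\lambda(2K_0+1)}$ and $\varphi(r)=\lambda^{-1}\log(1+\lambda Dr)$. Define $r_1$ by $\varphi(r_1)=2K_0+1$. On $[0,r_1]$ we have $1\le\varphi'\le D$ and $\varphi''=-\lambda\varphi'^2$. Suppose that
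$$w(t,y)-w(t,y')-\varphi(y-y')-\varepsilon\sqrt{1+y^2}$$
has a positive maximum over $0\le y-y'\le r_1$. At that point, $t<T$ and $0<y-y'<r_1$. The first and second order conditions give
$$-6K_0\varphi'^2-C\varepsilon\le\mathcal Lw(t,y)-\mathcal Lw(t,y')\le\varphi''+\varepsilon=-8K_0\varphi'^2+\varepsilon.$$
This is impossible for small $\varepsilon$. Hence $\partial_yw\le\varphi'(0)=D$, and the same argument applies to $-w$. The truncation is therefore inactive for large $n$. Uniqueness follows because any two solutions in $\mathcal W$ solve a common truncated equation.

**Positivity.** The function $v$ solves $\mathcal Lv+\beta\,\partial_yv+f=0$ with the bounded drift $\beta=b_1+\Theta(bu)/u$, where $0/0=0$. Let $U,U'$ be the solutions with this drift starting at time $t$ from $y<y'$. Lemma 4.2, applied from time $t$, gives $U'>U$ and $\mathbb E(U'_T-U_T)\ge c(y'-y)$. For monotone costs, Itô's formula then yields
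$$v(t,y')-v(t,y)\ge c\,(\inf g')\,(y'-y).$$
Hence $\inf u>0$. ∎
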